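# Exponential bounds on the maximum likelihood divergence times of $n$ sequences

Claude

*Autonomous unpublished manuscript*

**Keywords:** Maximum likelihood estimation; Binary symmetric channel; Phylogenetic trees

**Abstract.** For two binary sequences of length $k$, the maximum likelihood estimate of the time that separates them is either infinite or at most $\frac12\log k$. We ask what becomes of this dichotomy on a tree with $n$ sequences. We show that finite estimates can grow exponentially with $n$, even when $k$ is fixed: there are data for which the estimate is unique and has edges of length $F_j(\frac12\log k+O(1))$, where $F_j$ runs through the Fibonacci numbers. An upper bound for any data shows that $2^{\Theta(n)}$ is the correct order. When the tree is also estimated, a finite edge can reach $2^{n-2}-n$ times the two-sequence bound as $k\to\infty$, and a power of $k$ when $n$ grows. Posterior means under exponential priors remain below $\frac12\log k+O(1)$ per edge.

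## 1. Introduction

Suppose that $n$ binary sequences of length $k$ have descended from a common ancestor along a tree, each site evolving independently under the 2-state symmetric Markov process. We fit the edge lengths by maximum likelihood (ML), as is routine in molecular systematics [1], and read off the length $\hat T$ of the path between two of the sequences. The answer may be infinite. If it is finite, how large can it be?

For $n=2$, Mihaescu and Steel [2] observed that a finite $\hat T$ is at most $\frac12\log k$, because the number of mismatches is an integer (see also [3]). They then proved that posterior estimates under an exponential prior obey essentially the same bound. Mathews and Schmidler [4] obtained sharper posterior bounds for two closely related sequences. For $n=3$, Hill, Roch and Rodriguez [5] solved the ML problem for generic data and determined when the estimate is infinite. For larger trees the estimate need not be unique [6], the likelihood is well behaved near the truth for data generated on short edges [7], and its maximum can be approximated for any data [8]. We know of no earlier work on the largest finite estimate for general $n$.

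In this paper we show that the agreement between ML and Bayesian bounds found in [2] breaks down as $n$ grows. The posterior mean of $T$ is $O(n\log k)$ for any data. A finite $\hat T$ can be $2^{\Omega(n)}\log k$, whether the tree is given or estimated. On a given tree this already happens for constant $k$, and we prove a matching upper bound of $2^{O(n)}$.

Our upper bound applies a theorem of Jeronimo, Perrucci and Tsigaridas [9]. Our first lower bound makes the likelihood imitate repeated powering, the classical source of tiny solutions to polynomial systems [9, Example 13]. Both lower bounds use small perturbations of well-understood distributions as data, a device used for other purposes in [8,10].

We use the following notation. States are $\pm1$. An edge $e$ has length $t_e\in[0,\infty]$ and *parameter* $x_e=\mathrm e^{-2t_e}\in[0,1]$, and the vertex states $(s_v)$ have probability proportional to $\prod_{e=uv}(1+x_es_us_v)$. Let $P(\sigma)$ be the probability of the pattern $\sigma$ at the leaves. We identify the data with the empirical distribution $D$ of their $k$ site patterns. An *ML estimate* on a binary tree is a global maximizer $x$ of $\ell=\mathbb E_D\log P$. An *ML tree* also maximizes over all binary trees.

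The *magnetization* at $v$, given some leaves, is the conditional expectation of $s_v$. It is an odd function of the states of those leaves. It is multiplied by $x_e$ on crossing an edge $e$, and contributions from different branches at a vertex combine by
$$u\oplus v:=\frac{u+v}{1+uv}.$$
Suppose that the two sides of $e$ have leaf distributions $P',P''$, and let $A,B$ be the magnetizations at the ends of $e$, each given the leaves on its own side. Then
$$P=P'P''(1+x_eAB).\tag{1}$$

## 2. Bounds on estimates of $T$ for any data

**Theorem 1.** *Let $n,k\ge2$ and $N=\min\{k,2^{n-1}\}$. Suppose that the time $\hat T$ between two given sequences is finite in every ML estimate on a given binary tree, or in every ML tree. Then each of these estimates satisfies*
$$\hat T\le N^{Cn}\log k,$$
*where $C$ is an absolute constant.*

**Proof.** We use the following case of [9, Theorem 1]. Let a subset of $\mathbb R^d$, $d\geq 2$, be defined by $m$ polynomial equations and weak inequalities, with degrees at most an even number $q$ and integer coefficients of absolute value at most $H$. If the minimum of a coordinate on a compact connected component is positive, then it is at least
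$$\left(2^{4-d/2}\max\{H,2d+2m\}\,q^d\right)^{-d2^dq^d}.\tag{2}$$

Every ML estimate on the topology of an ML tree is again an ML tree, so we may fix the tree. Since $P(\sigma)=P(-\sigma)$, we may assume that the data contain at most $N$ distinct patterns $\sigma$, with multiplicities $k_\sigma$. Let
$$Z:=\{x: 0\le x_e\le1,\ \ell(x)>-\infty,\ x_e(1-x_e)\,\partial_e\ell(x)=0\text{ for all }e\}.$$
This set is semialgebraic, so two points in the same component are joined in $Z$ by a continuous path that is differentiable outside a finite set. Along this path $\partial_e\ell\cdot\dot x_e=0$, because $\dot x_e=0$ wherever $x_e\in\{0,1\}$. Hence $\ell$ is constant on each component. A component containing an ML estimate is therefore a closed subset of the compact set of ML estimates. By hypothesis, $x_e$ has a positive minimum on it for each edge $e$ between the two given leaves.

We next describe $Z$ by equations whose degrees depend only on $N$. Root the tree at a leaf. While at least $2N$ vertices remain, cut off a minimal descendant subtree with at least $N$ vertices. This makes at most $2n/N$ cuts and leaves pieces with fewer than $2N$ vertices.

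For each end $u$ of a cut edge, each observed pattern and each state $s$, introduce a variable for the probability of the part of the pattern on the side of $u$, given $s_u=s$. There are at most $8n$ of these *messages*. The pruning recursion [1] expresses each message as a polynomial in the parameters of edges meeting its piece and the messages entering that piece through other cut edges. These equations are acyclic, so they determine the messages as polynomials in $x$.

Similarly, for any piece, $P(\sigma)$ is a polynomial in the parameters of edges meeting the piece and the messages entering it. These messages do not depend on those parameters, so $\partial_eP(\sigma)$ is the formal derivative for any such edge $e$. All these polynomials have degree $O(N)$. After clearing powers of 2, their coefficients are integers with absolute sum $2^{O(N)}$.

Now add a variable $w$ and the constraints
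$$0\le x_e\le1,\qquad w\prod_\sigma P(\sigma)=1,\qquad x_e(1-x_e)\sum_\sigma k_\sigma\,\partial_eP(\sigma)\prod_{\tau\ne\sigma}P(\tau)=0,$$
where $\sigma,\tau$ range over the observed patterns. The solution set projects homeomorphically onto $Z$, and we have $d,m=O(n)$, $q=O(N^2)$ and $H\le k2^{O(N^2)}$. By (2), each of the at most $n-1$ edges on the path has length at most $N^{O(n)}\log k$. □

For comparison, the monotonicity argument of [2] extends directly to trees.

**Proposition 2.** *Under independent exponential priors of rate $\psi$ on the edge lengths, for any tree, edge $e$ and data $D$ of length $k$,*
$$\mathbb E[t_e\mid D]\le\frac12\log k+\frac12+\frac1\psi .$$

**Proof.** Condition on the other edges. By (1), the posterior density of $x=x_e$ is proportional to $x^{\psi/2-1}\prod_{i=1}^k(1+a_ix)$ with $|a_i|\le1$. Its ratio to $x^{\psi/2-1}(1-x)^k$ is nondecreasing, so $x$ stochastically dominates a $\mathrm{Beta}(\psi/2,k+1)$ variable $X$. The claim follows from $\mathbb E[-\frac12\log X]=\sum_{i=0}^k(\psi+2i)^{-1}$. □

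## 3. Lower bounds for the case where the tree is given (Fibonacci edge lengths)

In this section we work on the following tree. A *block* consists of a path $p,u,v,q$ with two leaves attached to $p$ and two to $q$. Take $r$ blocks, and for $1\le j<r$ join vertex $v$ of block $j$ to vertex $u$ of block $j+1$ by an edge, called *link* $j$. This gives a binary tree $\mathcal T_r$ with $4r$ leaves, apart from two vertices of degree 2. We keep these for convenience, since suppressing them does not affect the result. Let $F_1=F_2=1$ and $F_j=F_{j-1}+F_{j-2}$.

**Theorem 3.** *There are absolute constants $K\in\mathbb N$ and $C_0$ such that, for every $r\ge2$ and every positive multiple $k$ of $K$, there are data of length $k$ for which:*

- *the ML estimate on $\mathcal T_r$ is unique;*
- *the estimated length $t_j$ of link $j$ satisfies $\left|t_j-\frac12F_j\log k\right|\le C_0F_j$ for $1\le j<r$; and*
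- *every other edge has estimated length at most $C_0$.*

**Proof.** Write $\varepsilon_j$ for the parameter of link $j$, and $\theta_j\in[0,1]^7$ and $\sigma_j\in\{\pm1\}^4$ for the parameters and the pattern of block $j$. After the first three, each block will be independent of its two predecessors but correlated with the block three steps back. A link is then useful only to the extent that its neighbours transmit this correlation.

*Step 1: one block.* We first find a positive rational distribution $\pi$ on $\{\pm1\}^4$, with $\pi(\xi)=\pi(-\xi)$, such that $\lambda(\theta):=\mathbb E_\pi\log P_\theta$ has these properties:

- It has a unique maximizer $\theta_*$ in $[0,1]^7$.
- At $\theta_*$ the three path parameters equal 1, and $\lambda$ has positive derivative in each of them.
- At $\theta_*$ the four pendant parameters lie in $(0,1)$, and the Hessian in these variables is negative definite.

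With pendant parameters $x_1,\dots,x_4$, and $y$ the product of the path parameters,
$$16P(\xi)=1+x_1x_2\xi_1\xi_2+x_3x_4\xi_3\xi_4+y(x_1\xi_1+x_2\xi_2)(x_3\xi_3+x_4\xi_4)+\prod_{i=1}^4x_i\xi_i .$$
Define $\pi$ by this formula with all $x_i=\frac12$ and $y=1+\tau$.

Positive pairwise correlations determine $(x,y)$ smoothly. Thus for $\tau=0$ the point $(\frac12,\frac12,\frac12,\frac12,1)$ is the unique maximizer on $[0,1]^5$, and the Hessian there, which is minus the Fisher information, is negative definite. For small rational $\tau>0$, the Hessian remains negative definite on a fixed small open ball about this point, and the ball contains all maximizers over the cube. Hence the maximizer is unique. The only critical point in the ball has $y=1+\tau$, so the maximizer has $y=1$ and $\partial_y\lambda>0$, as required.

Fix this $\pi$, and put $\lambda_*=\lambda(\theta_*)\in(-3,0)$. Let $x^0$ be the point where every $\theta_j=\theta_*$ and every $\varepsilon_j=0$. Below, $c,C>0$ and the constants in $O(\cdot)$ depend only on $\pi$. We fix $a>0$ sufficiently small in terms of these constants.

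*Step 2: independent blocks.* Let $\mathbb E_\pi$ refer to independent blocks with distribution $\pi$. For an interval $I$ of blocks, let $P_I$ be the model distribution of its leaves, and set
$$\Delta_I:=|I|\lambda_*-\mathbb E_\pi\log P_I .$$
Apply (1) to the link between adjacent intervals $I$ and $J$. Under $\mathbb E_\pi$ the two magnetizations are independent with mean zero, so Jensen's inequality gives
$$\Delta_{I\cup J}\ge\Delta_I+\Delta_J\ge0.\tag{3}$$
Moreover, $\Delta_{\{j,j+1\}}=0$ forces $\theta_j=\theta_{j+1}=\theta_*$, and then $\varepsilon_j=0$ by the equality case of Jensen's inequality. By compactness and lower semicontinuity, for each $a'>0$ there is $b(a')\in(0,1)$ such that $\Delta_{\{j,j+1\}}<b(a')$ puts every coordinate of $(\theta_j,\varepsilon_j,\theta_{j+1})$ within $a'$ of its value at $x^0$.

Put $b=b(a)$, choose an integer $L>5/b(b/8)$, and let $R=4L$. Choose a rational $\delta>0$ such that $\eta:=(R+4)\delta$ satisfies $6\eta R<b/2$.

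*Step 3: the data.* Let $f_j$ be $1$ if all four entries of $\sigma_j$ are $+1$, $-1$ if all are $-1$, and $0$ otherwise. Impose $\sigma_{j+R}=\sigma_j$ for $j\ge3$. For $0<\gamma\le\delta$, give $(\sigma_1,\dots,\sigma_{R+2})$ the density
$$1+\gamma(f_1f_2+f_2f_3)+\delta\sum_{i=1}^{R+2}f_if_{i+3}$$
with respect to $\pi^{\otimes(R+2)}$. Let $D$ be the distribution of $(\sigma_1,\dots,\sigma_r)$.

Choose $K_1\in\mathbb N$ so that $K_1\pi^{\otimes(R+2)}$ and $K_1\delta\pi^{\otimes(R+2)}$ are integer valued. If $K_1$ divides $k$ and $\gamma=K_1/k$, then $kD$ is integer valued, so $D$ represents data of length $k$. We take $K$ to be a large multiple of $K_1$, which makes $\gamma$ as small as we need, independently of $r$.

Since $\mathbb E_\pi f_j=0$ and $R\ge7$, the data have three properties:

(i) Each block has distribution $\pi$.

(ii) For $|I|\le R$, the distribution of the blocks in $I$ is pointwise at least $(1-\eta)\pi^{\otimes I}$.

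(iii) Blocks $i,\dots,i+3$ have density $1+\delta f_if_{i+3}$, plus whichever of $\gamma f_1f_2$ and $\gamma f_2f_3$ involve only these blocks.

*Step 4: every ML estimate is near $x^0$.* Fix an ML estimate and an interval $I$ with $|I|\le R$. Let $\varepsilon',\varepsilon''$ be the parameters of the links bounding $I$. Throughout, a missing link has parameter 0.

By (1), setting $\varepsilon'$ and $\varepsilon''$ to 0 lowers $\ell$ by at most $\varepsilon'+\varepsilon''$. We can then reset the parameters inside $I$ to their values at $x^0$. Optimality, (i) and (ii) give
$$|I|\lambda_*-\varepsilon'-\varepsilon''\le\mathbb E_D\log P_I\le(1-\eta)(|I|\lambda_*-\Delta_I),$$
where the second inequality uses $\log P_I\le0$. Therefore
$$\Delta_I<2(\varepsilon'+\varepsilon'')+b/2.\tag{4}$$
In particular, any $2L$ consecutive blocks have $\Delta_I<5$. Split them into $L$ pairs. By (3), one pair has $\Delta<b(b/8)$, so its link has parameter at most $b/8$.

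Consequently each pair $\{j,j+1\}$ lies in an interval $I$ with $|I|\le4L$ and $\varepsilon',\varepsilon''\le b/8$. By (3) and (4), $\Delta_{\{j,j+1\}}<b$. Thus every coordinate of the estimate is within $a$ of $x^0$.

As a function of $\theta_j$, the probability of a site pattern is proportional to
$$P_{\theta_j}(\sigma_j)\;\mathbb E_{\theta_j}\big[(1+\varepsilon_{j-1}As_u)(1+\varepsilon_jBs_v)\,\big|\,\sigma_j\big],$$
where $A,B\in[-1,1]$ are the magnetizations arriving from the two sides. They do not depend on $\theta_j$. Hence $\nabla_{\theta_j}\ell=\nabla\lambda(\theta_*)+O(a)$, and Step 1 forces all path parameters to equal 1. Each block is thus a star with pendant edges of bounded length, which establishes the third claim.

*Step 5: the recursion for the links.* Let $m_j$ be the magnetization at the centre of block $j$ given $\sigma_j$. Then $|m_j|\le1-c$, and $f_jm_j\ge c$ whenever $f_j\ne0$.

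For $i\le j<l$, let $A_{ij}$ be the magnetization at centre $j$ given blocks $i,\dots,j$. Let $B_{jl}$ be the magnetization at centre $j+1$ given blocks $j+1,\dots,l$. Put $A_{j+1,j}=B_{jj}=0$.

As a function of $\varepsilon_j$, $\ell$ is a constant plus the concave function $\mathbb E_D\log(1+\varepsilon_jA_{1j}B_{jr})$. Since $A_{1j}=m_j+O(a)$ and $B_{jr}=m_{j+1}+O(a)$, property (ii) shows that its second derivative lies in $[-C,-c]$ on $[0,a]$. The estimate therefore satisfies
$$c\max\{S_j,0\}\le\varepsilon_j\le C\max\{S_j,0\},\qquad S_j:=\mathbb E_D[A_{1j}B_{jr}].\tag{5}$$

Fix $j$, and put $\alpha_i=A_{ij}-A_{i+1,j}$ and $\beta_l=B_{jl}-B_{j,l-1}$, so that
$$S_j=\sum_{i\le j<l}\mathbb E_D[\alpha_i\beta_l].$$
The numbers $A_{ij}$ and $A_{i+1,j}$ are the images of $m_i$ and $0$ under the successive maps $w\mapsto m_h\oplus\varepsilon_{h-1}w$, for $h=i+1,\dots,j$. On $[-1,1]$ such a map has derivative between $c\varepsilon_{h-1}$ and $4\varepsilon_{h-1}$. The mean value theorem, applied also to $B$, gives
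$$\alpha_i=\kappa\,\varepsilon_i\cdots\varepsilon_{j-1}\,m_i,\qquad\beta_l=\kappa'\,\varepsilon_{j+1}\cdots\varepsilon_{l-1}\,m_l,\tag{6}$$
with pattern-dependent factors $c^{j-i}\le\kappa\le4^{j-i}$ and $c^{l-j-1}\le\kappa'\le4^{l-j-1}$.

Let $\mu=\max_h\varepsilon_h\le a$, and let
$$Q_j:=\varepsilon_{j-2}\varepsilon_{j-1}+\varepsilon_{j-1}\varepsilon_{j+1}+\varepsilon_{j+1}\varepsilon_{j+2}.$$
This is the sum of the products of link parameters occurring in $\alpha_i\beta_l$ for $l-i=3$. For $s\geq4$ there are at most $s$ terms with $l-i=s$, and each contains one of these products. Their total contribution to $S_j$ has absolute value at most
$$\sum_{s\ge4}s\,4^{s-1}\mu^{s-3}Q_j\le C\mu Q_j .$$

For $l-i\le3$ we use (iii). The functions $\alpha_i$ and $\beta_l$ are odd and depend on blocks on opposite sides of link $j$. So a term of the density contributes only if it has one factor $f$ on each side. There are two possibilities:

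- When $l-i=3$, we obtain $\delta\,\mathbb E_\pi[f_i\alpha_i]\,\mathbb E_\pi[f_l\beta_l]$. By (6), the sum of these terms lies between $c\delta Q_j$ and $C\delta Q_j$.
- When $j\le2$, we also obtain $\gamma\,\mathbb E_\pi[f_j\alpha_i]\,\mathbb E_\pi[f_{j+1}\beta_l]$. This lies in $[c\gamma,C\gamma]$ for $(i,l)=(j,j+1)$, and is $O(\gamma\mu)$ otherwise.

Thus
$$\begin{aligned}c\gamma-C(\gamma\mu+\mu^2)&\le S_j\le C(\gamma+\mu^2)&&(j\le2),\\(c\delta-C\mu)Q_j&\le S_j\le CQ_j&&(j\ge3).\end{aligned}\tag{7}$$
By (5) and (7), $\mu\le C(\gamma+\mu^2)$. As $\mu\le a$ and $a$ is small, $\mu\le2C\gamma$. For $\gamma$ sufficiently small compared with $\delta$, we conclude that
$$c\gamma\le\varepsilon_j\le C\gamma\quad(j\le2),\qquad c\delta\,\varepsilon_{j-2}\varepsilon_{j-1}\le\varepsilon_j\le CQ_j\quad(j\ge3),$$
where we may take $c\le1\le C$.

The lower bounds give $c\delta\varepsilon_j\ge(c^2\delta\gamma)^{F_j}$ by induction. For the upper bounds, put $\mu_j=\max_{h\ge j}\varepsilon_h$. Then $\mu_j\le3C\mu_{j-2}\mu_{j-1}$ for $j\ge3$, so $3C\mu_j\le(3C^2\gamma)^{F_j}$. Hence
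$$(c^2\delta\gamma)^{F_j}\le\varepsilon_j\le(3C^2\gamma)^{F_j}.$$
Since $\gamma=K_1/k$, this establishes the second claim.

*Step 6: uniqueness.* All ML estimates lie in the convex set $U$ of parameter vectors that are within $a$ of $x^0$ in each coordinate and have all path parameters equal to 1. It suffices to show that $\ell$ is strictly concave on $U$. There, by (1),
$$\ell=\sum_j\lambda(\theta_j)+\sum_{i\le j<r}\mathbb E_D\,g_{ij},\qquad g_{ij}:=\log\frac{1+\varepsilon_jA_{ij}m_{j+1}}{1+\varepsilon_jA_{i+1,j}m_{j+1}}.$$
Put $s=j-i+1$. The function $g_{ij}$ involves $O(s)$ parameters.

On a complex polydisc about $x^0$, of small radius depending only on $\pi$, the maps $w\mapsto m_h\oplus\varepsilon_{h-1}w$ preserve the unit disc and have derivative $O(|\varepsilon_{h-1}|)$. So $g_{ij}$ is holomorphic there, with
$$|g_{ij}|\le C^s|\varepsilon_i\cdots\varepsilon_j|\le2^{-s}.$$
By Cauchy's estimates its third derivatives on $U$ are $O(2^{-s})$. Each parameter occurs in $O(s)$ terms with a given $s$. Hence the difference between the Hessians of $\ell$ at a point of $U$ and at $x^0$ has absolute row sums $O(a\sum_ss^32^{-s})=O(a)$.

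Only terms with $s\le2$ contribute to the Hessian at $x^0$, and these involve at most three consecutive blocks. By (iii), replacing $\mathbb E_D$ by $\mathbb E_\pi$ changes that Hessian by a matrix with absolute row sums $O(\gamma)$. After this replacement, the symmetry of $m_{j+1}$ turns $\ell$ into
$$\sum_j\lambda(\theta_j)+\frac12\sum_j\mathbb E_\pi\log\left(1-\varepsilon_j^2A_{1j}^2m_{j+1}^2\right).$$
Its Hessian at $x^0$ is block diagonal, with the negative definite blocks of Step 1 and the entries $-(\mathbb E_\pi m_1^2)^2$. So throughout $U$ every eigenvalue of the Hessian of $\ell$ is at most $-c+O(a+\gamma)<0$, as required. □

**Corollary 4.** *Fix a sufficiently large multiple $k$ of $K$. Over all binary trees with at most $n$ leaves, and all data of length $k$ with a unique ML estimate, the largest finite value of $\hat T$ is $2^{\Theta(n)}$.*

**Proof.** Theorem 1 gives $\hat T\le k^{Cn}\log k$. If $\frac12\log k\ge C_0+1$, Theorem 3 with $r=\lfloor n/4\rfloor$ gives a finite $\hat T\ge F_{r-1}$. □

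These data occupy $O(n)$ bits, yet the last link has a positive parameter of size $2^{-2^{\Omega(n)}}$. Every nonzero integer polynomial vanishing at this parameter therefore has a coefficient with exponentially many digits.

## 4. Lower bounds for the case where the tree is estimated

The tree of Section 3 need not be the best tree for its data. Here we show that very long finite edges also occur in ML trees. Call a tree *finite* if all its edge lengths are finite.

**Theorem 5.**

(a) *For each $n\ge5$ there are positive integers $K_n$ and $d_n\ge2^{n-2}-n$ with the following property. For every positive multiple $k$ of $K_n$, there are $n$ sequences of length $k$ for which every ML tree is finite and has a pendant edge of length $\frac12d_n\log k+O_n(1)$.*

(b) *There is a constant $C$ such that, for all large $n$, there are $n$ sequences of length $k\le2^{Cn}$ for which every ML tree is finite and has a pendant edge of length at least $2^{n/3}\ge k^{1/(3C)}$.*

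**Proof.** Fix $a\in(0,\frac12)$. Let $\mathcal S$ be a tree with $n-1$ leaves and no vertex of degree 2, not necessarily binary, whose parameters lie in $[a,1-a]$. Let $P\ge(a/2)^n$ be its leaf distribution. For each vertex $v$, including the leaves, let $M_v$ be the magnetization given all the leaves. Write $\langle g,M\rangle=\sum_\sigma g(\sigma)M(\sigma)$.

We first establish the following claim for a sufficiently large $B=B(a)$. Suppose that $\|g\|_1\le B^{-n}$ and $\Gamma:=\max_v\langle g,M_v\rangle>0$, and let
$$D(\sigma,s):=\tfrac12\big(P(\sigma)+s\,g(\sigma)\big),$$
where $s$ is the state of leaf $n$. Then every ML tree for $D$ is finite, and the parameter $\varepsilon$ of the pendant edge of leaf $n$ satisfies
$$\Gamma/4\le\varepsilon\le B^n\,\Gamma.\tag{8}$$

For a candidate tree, let $Q$ be the distribution of the first $n-1$ leaves. Let $M$ be the magnetization, given these leaves, at the neighbour $o$ of leaf $n$. By (1),
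$$\ell-\mathbb E_P\log(P/2)=-\mathrm{KL}(P\|Q)+\mathbb E_D\log(1+\varepsilon sM).$$
One candidate attaches leaf $n$ to a maximizing vertex of $\mathcal S$ with $\varepsilon=\Gamma/2$, using edges of length zero to make the tree binary. Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, it makes the right side at least $\Gamma^2/4$.

Now take an ML tree and put $d=\|P-Q\|_1$. Pinsker's inequality and the bound $\log(1+u)\le u-u^2/4$ on $[-1,1]$ give
$$\frac{\Gamma^2}4\le-\frac{d^2}2+\varepsilon\langle g,M\rangle-\frac{\varepsilon^2}4\,\mathbb E_PM^2.\tag{9}$$
In particular, $d^2\le2B^{-n}$. Leaf correlations under $P$ are at least $a^n$, and those under $Q$ differ from them by at most $d$. So, for large $B$, the distances $t_{ij}$ among the first $n-1$ leaves are finite and within $a^{-n}d$ of those in $\mathcal S$.

Delete leaf $n$ and regard $o$ as a point on an edge. By Buneman's formula [11], the length of the edge inducing a split $X|Y$ of the leaves, taken as 0 if there is no such edge, is
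$$\tfrac12\max\Big\{0,\ \min_{i,i'\in X,\ j,j'\in Y}\big(t_{ij}+t_{i'j'}-t_{ii'}-t_{jj'}\big)\Big\}.$$
Corresponding lengths in this tree and in $\mathcal S$ therefore differ by at most $2a^{-n}d$. For large $B$, the tree has every split of $\mathcal S$, and changing each length by at most this amount turns it into $\mathcal S$. Keeping its relative position on its edge, $o$ becomes a point $o'$ of $\mathcal S$, with magnetization $M'$.

Both $Q(\sigma)$ and $Q(\sigma)M(\sigma)$ are affine in each parameter and take values in $[-1,1]$. Each thus changes by at most $16na^{-n}d$, and so
$$|M-M'|\le bd,\qquad b:=32n(2/a^2)^n .$$

If $o'$ divides an edge $uv$ into parts with parameters $x,y$, then
$$\mathbb E[s_{o'}\mid s_u,s_v]=xs_u\oplus ys_v=\alpha s_u+\beta s_v,$$
with $\alpha,\beta\ge0$ and $\alpha+\beta=x\oplus y\le1$. Hence $M'=\alpha M_u+\beta M_v$, and $\langle g,M\rangle\le\Gamma+bd\|g\|_1$.

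Also $\mathbb E_P[M'\sigma_1]\ge a^n$, since this is the correlation of $o'$ with leaf 1. For large $B$ it follows that $\mathbb E_PM^2\ge a^{2n}/4$. Substituting these bounds in (9) and maximizing over $d$ gives
$$\frac{\Gamma^2}4\le\varepsilon\Gamma+\varepsilon^2\left(\frac{b^2\|g\|_1^2}2-\frac{a^{2n}}{16}\right)\le\varepsilon\Gamma-\frac{a^{2n}}{32}\,\varepsilon^2 .$$
This establishes (8), and with it the finiteness of the tree.

It remains to make $\Gamma$ positive but very small. Let leaf 1 of $\mathcal S$ have neighbour $w$ and pendant parameter $z\in[\frac12,\frac34]$. Let $m(\sigma)$ be the magnetization at $w$ given leaves $2,\dots,n-1$. We will choose $\mathcal S$ so that $m$ takes $\nu:=2^{n-2}$ distinct values. These lie in $(-1,1)$, and are nonzero because $m$ is odd.

For a function $h$ supported on the $\nu$ patterns with $\sigma_1=1$, put $G_v(z)=\langle h,M_v\rangle$. Then
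$$G_w(z)=\sum_{\sigma:\,\sigma_1=1}h(\sigma)\,\frac{m(\sigma)+z}{1+m(\sigma)z}.\tag{10}$$
The fractions have distinct poles. So if $h\ne0$, then $G_w$ is a nonzero rational function with at most $\nu$ zeros.

(a) Let $\mathcal S$ be a star whose other parameters are $(p-1)/(p+1)$, for the first $n-2$ primes $p$, and choose $a$ accordingly. The values of $m$ are distinct by unique factorization.

Require that $G_v=0$ for each of the $n-1$ leaves $v$; these conditions do not involve $z$. Require also that $G_w$ vanish to order at least $\nu-n$ at $z=\frac12$, as in Hermite–Padé approximation. These are $\nu-1$ homogeneous rational linear equations in $\nu$ unknowns, so they have a rational solution $h\ne0$. By (10), $G_w$ has a finite order of vanishing $d_n\ge\nu-n$. Rescale $h$ by a rational number so that $\|h\|_1\le B^{-n}$ and the leading Taylor coefficient is positive.

Take $g=h$ and $z=\frac12+\frac1H$, for a large integer $H$. Then $\Gamma=G_w(z)=\Theta_n(H^{-d_n})$. Since $P$ is affine in $z$ with rational coefficients, $kD$ is integer valued for $k=K'H$, where $K'$ depends only on $n$. Now (8) gives (a), with $K_n$ a large multiple of $K'$.

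(b) Let $a=\frac14$, and let $\mathcal S$ be the binary caterpillar with leaves in the order $1,\dots,n-1$. Give the path from leaf 1 to leaf $n-1$ the parameters $z,\frac14,\dots,\frac14$, and give the remaining edges the parameter $\frac12$. Then $m=\frac12\sigma_2\oplus\frac14m'$, where $m'$ is the corresponding magnetization one step further along the path. The sign of $m$ determines $\sigma_2$, and then $m$ determines $m'$. By induction, the $\nu$ values of $m$ are distinct.

Conditioning on $s_w$ shows that, when $\sigma_1=1$, we have $M_v=\alpha+\beta\,(m\oplus z)$ with $\alpha,\beta$ independent of $z$ and $|\alpha|+|\beta|\le1$. Thus $|M_v|\le1$ for complex $|z|\le1$, and the Taylor coefficients of $M_v$ in $u=2z-1$ have modulus at most 1.

Let $J=\lfloor\sqrt\nu/n\rfloor$. For each $h\in\{0,1\}^\nu$, record the first $J$ Taylor coefficients of all the $G_v$. This gives fewer than $2nJ$ numbers in $[-\nu,\nu]$. Dividing that interval into parts of length $2^{-J}$ gives at most $2^{2nJ(n+J)}$ boxes, which is less than $2^\nu$ for large $n$. So two choices of $h$ share a box. Their difference is a nonzero $h\in\{0,\pm1\}^\nu$ such that, for every $v$ and $0\le u\le\frac12$,
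$$|G_v|\le2\cdot2^{-J}+2\nu\,2^{-J}\le4\nu\,2^{-J}.$$

By (10), $G_w\ne0$ at one of the points $u=i/(2\nu)$, $0\le i\le\nu$. Fix this point, and change the sign of $h$ if necessary so that $G_w>0$. Let $g=\delta h$, where $\delta$ is the largest power of $\frac12$ with $\delta\nu\le B^{-n}$. Then
$$0<\Gamma\le4B^{-n}2^{-J}.$$
All values of $D$ are dyadic rationals with denominator $2^{O(n)}$, so $D$ represents data of length $k=2^{O(n)}$. By (8), the pendant edge of leaf $n$ has finite length at least $\frac12(J-2)\log2$, which exceeds $2^{n/3}$ for large $n$. □

These are worst-case results, and we have not tried to make $K$ or $K_n$ small. For fixed $n$ and $k\to\infty$, Theorems 1 and 5 place the best coefficient of $\log k$ between $2^{n-3}-n/2$ and $2^{O(n^2)}$. We do not know its exact order, nor whether an ML tree can have a finite edge of length $2^{\Omega(n)}$ when $k$ is polynomial in $n$.

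## References

[1] J. Felsenstein, Inferring Phylogenies, Sinauer Associates, Sunderland, Mass., 2004.

[2] R. Mihaescu, M. Steel, Logarithmic bounds on the posterior divergence time of two sequences, Appl. Math. Lett. 23 (2010) 975–979.

[3] M. Lacey, J. Chang, A signal-to-noise analysis of phylogeny estimation by neighbor-joining: insufficiency of polynomial length sequences, Math. Biosci. 199 (2006) 188–215.

[4] J. Mathews, S.C. Schmidler, Posterior bounds on divergence time of two sequences under dependent-site evolutionary models, arXiv:2507.19659 (2025).

[5] M. Hill, S. Roch, J.I. Rodriguez, Maximum likelihood estimation for unrooted 3-leaf trees: an analytic solution for the CFN model, Bull. Math. Biol. 86 (2024).

[6] M. Steel, The maximum likelihood point for a phylogenetic tree is not unique, Syst. Biol. 43 (1994) 560–564.

[7] D. Clancy Jr., H. Lyu, S. Roch, Sample complexity of branch-length estimation by maximum likelihood, in: Proc. 42nd International Conference on Machine Learning, PMLR 267 (2025) 11042–11063.

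[8] M.-H. Foroughmand-Araabi, S. Goliaei, Small maximum likelihood on fixed Cavender–Farris–Neyman trees: an approximation scheme and limits to fully polynomial approximation, arXiv:2611.15784 (2026).

[9] G. Jeronimo, D. Perrucci, E. Tsigaridas, On the minimum of a polynomial function on a basic closed semialgebraic set and applications, SIAM J. Optim. 23 (2013) 241–255. Numbering as in arXiv:1112.0544.

[10] D. Štefankovič, E. Vigoda, Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions, J. Comput. Biol. 14 (2007) 156–189.

[11] P. Buneman, The recovery of trees from measures of dissimilarity, in: Mathematics in the Archaeological and Historical Sciences, Edinburgh University Press, 1971, pp. 387–395.
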